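\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{A Minimum-Weight Proof of the Coloring Criterion for Latency Optimal Uncoded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $k$ files are stored on $n\ge k$ nodes, one file per node, and that reading from a remote node costs the round-trip time (RTT) to that node. Acharya, Kumar and Cadambe showed that an uncoded scheme can meet their lower bounds on per-node worst-case latency and on average latency (under uniform demands) exactly when the extended graph of some nearest-neighbor graph has chromatic number $k$. This note gives a short, self-contained proof of that criterion, with tied and zero RTTs allowed. The total latency of an uncoded scheme is the weight of a directed graph with all in-degrees $k-1$, and the nearest-neighbor graphs are the lightest such graphs. One comparison of weights therefore replaces the dimension bound on individual latencies used in the shortest earlier argument known to us. The remaining coloring step is the known pigeonhole argument, which we do not simplify further. The proof also gives a formula for the least uncoded average latency, whether or not the criterion holds.
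\end{abstract}

\section{Introduction}
\label{sec:intro}
In a geo-distributed storage system, a node that lacks a requested file must fetch data from other nodes, and its client waits for the round trip. A storage scheme is \emph{uncoded} if each node holds a plain copy of a file. Acharya, Kumar and Cadambe \cite{AKC24} gave lower bounds on the worst-case latency at each node and on the average latency of the system, and determined when an uncoded scheme meets both. Two small networks show what can happen.

\begin{example}
\label{ex:ties}
Three files are stored on nodes $A,B,C,D$. The RTT between $A$ and $B$ is $1$, and every other pair has RTT $2$. The placement $(W_1,W_2,W_3,W_3)$ has worst-case latency $2$ at each node and average latency $14/12$, and it meets both bounds. The placement $(W_1,W_1,W_2,W_3)$ has the same worst-case latencies, but its average is $16/12$.
\end{example}

\begin{example}[from \cite{AKC24}]
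\label{ex:cycle}
Now let $A,B,C,D$ form a cycle, with RTT $1$ between consecutive nodes and RTT $2$ between opposite nodes. For three files the bound on the average is $8/12$, but the best uncoded average is $10/12$.
\end{example}

The criterion of \cite{AKC24} has two parts. The \emph{coloring step} \cite[Thm.~III.1]{AKC24} says that a nearest-neighbor graph supports an uncoded scheme exactly when its extended graph has chromatic number $k$. The \emph{latency step} \cite[Props.~2, 3]{AKC24} says that the uncoded schemes meeting the bounds are those supported by some nearest-neighbor graph. The shortest treatments that we know appear in two later papers. The coloring step is proved in three sentences in \cite[Sec.~III]{AKC25}. For the latency step, Pathegama and Cadambe \cite[Sec.~II]{PC26} sort the latencies at each node and, following \cite{AKC24}, bound each of them by a linear-independence argument. An optimal average makes all $kn$ of these inequalities tight. They then select a nearest copy of each file and identify the selected nodes as $k$ closest ones.

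This note makes the selection of nearest copies \emph{first}, for an arbitrary uncoded scheme, and regards it as a weighted directed graph. Only the total weight of that graph then needs to be examined. The sorting of latencies, the linear-independence argument and the $kn$ inequalities all drop out. The selection itself is due to \cite{PC26}, and the expression of average latency as a sum of edge weights appears in \cite[Sec.~V]{AKC25} for schemes on a nearest-neighbor graph. What we add is the comparison among all graphs with in-degrees $k-1$. The earlier proofs are already short, so the saving is modest, and it lies in the latency step. For the coloring step taken alone, our argument is that of \cite{AKC24,AKC25} written as one chain of equivalences.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} proves the criterion and draws two consequences, and Section~\ref{sec:app} returns to the examples. Section~\ref{sec:conc} concludes. The appendix contains two side proofs, neither of which is used for the main theorem.

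\section{System Model and Problem Formulation}
\label{sec:model}
The nodes form the set $\cN=\{1,\dots,n\}$, and the files are $W_1,\dots,W_k$ with $1\le k\le n$. Write $[k]=\{1,\dots,k\}$. The RTTs satisfy $\tau(v,i)=\tau(i,v)\ge0$ and $\tau(i,i)=0$. They need not be distinct or obey the triangle inequality. An \emph{uncoded scheme} is an onto map $f:\cN\to[k]$, under which node $v$ stores $W_{f(v)}$.

\subsection{Latencies and Optimality}
The latency $l_j^{(i)}$ is the least $L\ge 0$ such that the contents of the nodes within RTT $L$ of node $i$ determine $W_j$. For an uncoded scheme, this is the RTT to a nearest copy:
\[
l_j^{(i)}=\min\{\tau(v,i): f(v)=j\}.
\]
The per-node worst-case latency and the average latency are
\[
L_{max}^{(i)}=\max_{j\in[k]}l_j^{(i)},\qquad
L_{avg}=\frac1{kn}\sum_{i\in\cN}\sum_{j\in[k]}l_j^{(i)}.
\]
Let $0=\lambda_0^{(i)}\le\dots\le\lambda_{k-1}^{(i)}$ be the $k$ smallest entries of the list $(\tau(v,i):v\in\cN)$, and put
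\[
\Lambda=\sum_{i\in\cN}\sum_{m=0}^{k-1}\lambda_m^{(i)}.
\]

\begin{defn}
A scheme is \emph{optimal} if $L_{max}^{(i)}=\lambda_{k-1}^{(i)}$ for every $i$ and $L_{avg}=\Lambda/(kn)$.
\end{defn}

This is the notion of optimality in \cite{AKC24}.\footnote{The displayed bound (5) of \cite{AKC24} sums over the indices $1,\dots,k$. The intended range, used in the proofs there, is $0,\dots,k-1$.} The next proposition explains the name. Our proof of the criterion does not use it.

\begin{prop}[\cite{AKC24}]
\label{prop:bound}
Every scheme, coded or not, that stores at most one file's worth of data per node has $L_{max}^{(i)}\ge\lambda_{k-1}^{(i)}$ for every $i$ and $L_{avg}\ge\Lambda/(kn)$.
\end{prop}
\begin{proof}
The counting argument is recalled in Appendix~\ref{app:bound}.
\end{proof}

\section{Main Result}
\label{sec:main}
We apply the definitions of \cite{AKC24} to a larger family of graphs.

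\begin{defn}
A \emph{read graph} $\cD$ is a directed graph on $\cN$ in which each node $i$ has incoming edges from exactly $k-1$ other nodes. These nodes together with $i$ form the \emph{read set} $S_i$, so that $|S_i|=k$. Further:
\begin{itemize}
\item $\cD$ is a \emph{nearest-neighbor graph} if, for every $i$, no node outside $S_i$ is strictly nearer to $i$ than a node of $S_i$.
\item A scheme $f$ is \emph{admissible} on $\cD$ if each node finds all files in its read set, that is, $f(S_i)=[k]$ for every $i$.
\item The \emph{extended graph} $\cH(\cD)$ is the undirected graph on $\cN$ that joins two distinct nodes whenever they lie in a common read set.
\end{itemize}
\end{defn}

The \emph{weight} of $\cD$ is $w(\cD)=\sum_{i\in\cN}\sum_{v\in S_i}\tau(v,i)$. A sum of $k$ entries of a list is least exactly when they are $k$ smallest entries. Hence
\begin{equation}
\label{eq:weight}
w(\cD)\ge\Lambda,\quad\text{with equality if and only if $\cD$ is a nearest-neighbor graph.}
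\end{equation}
A coloring is \emph{proper} if adjacent nodes receive different colors, and $\chi$ denotes the least number of colors in a proper coloring.

\begin{theorem}[Coloring Criterion]
\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold.
\begin{enumerate}
\item[(a)] A read graph $\cD$ has an admissible uncoded scheme if and only if $\chi(\cH(\cD))=k$.
\item[(b)] An uncoded scheme is optimal if and only if it is admissible on some nearest-neighbor graph.
\end{enumerate}
Consequently, an optimal uncoded scheme exists if and only if $\chi(\cH(\cD))=k$ for some nearest-neighbor graph $\cD$.
\end{theorem}

\begin{proof}
(a) Since $|S_i|=k$, every map $f:\cN\to[k]$ satisfies
\[
f(S_i)=[k]\ \text{for all } i
\iff f \text{ is one-to-one on every } S_i
\iff f \text{ properly colors } \cH(\cD).
\]
The left side shows that such a coloring uses all $k$ colors, so one exists exactly when $\chi(\cH(\cD))=k$.

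(b) Given any uncoded scheme $f$, let each node read a nearest copy of every file, choosing itself for its own file. This defines a read graph $\cD_f$ on which $f$ is admissible, and
\begin{equation}
\label{eq:latency}
w(\cD_f)=kn\,L_{avg}(f).
\end{equation}
If $f$ is optimal, this weight is $\Lambda$, so $\cD_f$ is a nearest-neighbor graph by \eqref{eq:weight}.

Conversely, let $f$ be admissible on a nearest-neighbor graph. Then $S_i$ holds one copy of each file, and no copy outside $S_i$ is nearer to $i$. The latencies at $i$ are therefore the RTTs from $S_i$, namely $\lambda_0^{(i)},\dots,\lambda_{k-1}^{(i)}$, and $f$ is optimal.
\end{proof}

\begin{remark}
For nearest-neighbor graphs, part (a) is Theorem~III.1 of \cite{AKC24}. Its proof uses only the pigeonhole principle. That ingredient is inherent in the statement: for $n=k$, part (a) asserts that the complete graph on $k$ nodes needs $k$ colors.
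\end{remark}

\begin{remark}
The first half of the proof of (b) uses only the average latency. An uncoded scheme that meets the average bound thus meets every worst-case bound. Example~\ref{ex:ties} shows that the converse can fail when RTTs are tied.
\end{remark}

Because part (a) covers all read graphs, the same argument describes the best uncoded scheme even when the bounds cannot be met.

\begin{cor}
\label{cor:formula}
With $f$ ranging over uncoded schemes and $\cD$ over read graphs,
\[
\min_f L_{avg}(f)=\frac1{kn}\min\{w(\cD):\chi(\cH(\cD))=k\}.
\]
\end{cor}
\begin{proof}
For each $f$, part (a) gives $\chi(\cH(\cD_f))=k$, so \eqref{eq:latency} proves ``$\ge$''. If $\chi(\cH(\cD))=k$, part (a) supplies a scheme $f$ admissible on $\cD$. Reading along the edges of $\cD$ shows that $kn\,L_{avg}(f)\le w(\cD)$, which proves ``$\le$''.
\end{proof}

The criterion describes the case in which the constraint $\chi=k$ does not raise the minimum weight. For two files it never does.

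\begin{cor}[{\cite[Cor.~1]{AKC24}}]
\label{cor:two}
If $k=2$, an optimal uncoded scheme exists.
\end{cor}
\begin{proof}
Properly color a minimum spanning tree with the two files. Appendix~\ref{app:two} verifies that this scheme is optimal.
\end{proof}

\section{Application to the Example Networks}
\label{sec:app}
\noindent\textbf{Example~\ref{ex:ties}:} Here $\Lambda=14$. The read sets $S_A=S_B=S_C=\{A,B,C\}$ and $S_D=\{A,B,D\}$ have total weight $14$. No read set contains both $C$ and $D$, so these two nodes may share a color, which gives the optimal placement of Section~\ref{sec:intro}. Changing $S_B$ to $\{A,B,D\}$ and $S_D$ to $\{A,C,D\}$ keeps the weight at $14$ but makes the extended graph complete. Thus ``some nearest-neighbor graph'' cannot be replaced by ``every nearest-neighbor graph'' in Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{Example~\ref{ex:cycle}:} Here $\Lambda=8$. A node contributes $2$ to the weight if its read set omits the opposite node, and $3$ otherwise. If $\chi(\cH(\cD))=3$, then two nodes $u,v$ share a color, so every read set omits $u$ or $v$. At most two nodes can then contribute $2$, and $w(\cD)\ge10$. The read sets $S_A=S_B=\{A,B,D\}$ and $S_C=S_D=\{B,C,D\}$ have total weight $10$ and let $A$ and $C$ share a color. By Corollary~\ref{cor:formula}, the best uncoded average latency is $10/12$.

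\section{Conclusion and Future Work}
\label{sec:conc}
The criterion of Acharya, Kumar and Cadambe follows from the pigeonhole principle and the fact that nearest-neighbor graphs are the lightest read graphs. No bound on coded schemes is needed to prove it. Corollary~\ref{cor:formula} does not give an efficient algorithm, and deciding whether an optimal uncoded scheme exists is NP-complete for each fixed $k\ge3$ \cite{PC26}. It would be useful to have a comparable graph formula for the least average latency of coded schemes.

\appendix
\subsection{Statement and Proof of Proposition~\ref{prop:bound}}
\label{app:bound}
Let the files range independently over an alphabet of size $q\ge2$, and let each node store a function of the files that takes at most $q$ values. This includes linear codes with sub-packetization. Then $L_{max}^{(i)}\ge\lambda_{k-1}^{(i)}$ for every $i$, and $L_{avg}\ge\Lambda/(kn)$.

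\begin{proof}
We follow \cite{AKC24}. Let $t$ be the $m$th smallest latency at node $i$, and let $r$ be the number of nodes within RTT $t$ of $i$. Their contents determine $m$ files, so $q^r\ge q^m$. Hence $r\ge m$, which means that $t\ge\lambda_{m-1}^{(i)}$. Taking $m=k$ gives the first bound, and summing over $m$ and $i$ gives the second.
\end{proof}

\subsection{Statement and Proof of Corollary~\ref{cor:two}}
\label{app:two}
Let $k=2$, and let $T$ be a minimum spanning tree of the complete graph on $\cN$ with edge weights $\tau$. Then any proper coloring $f:\cN\to\{1,2\}$ of $T$ is an optimal scheme. Such a coloring exists because $T$ is a tree.

\begin{proof}
We use the classical fact that $T$ contains a lightest edge at every node, which underlies Bor\r{u}vka's algorithm \cite{Bor26}. To check it, let $u\ne i$ be a node nearest to $i$, and let $v$ follow $i$ on the path in $T$ from $i$ to $u$. Replacing the edge $iv$ by $iu$ gives a spanning tree, so $\tau(v,i)\le\tau(u,i)$. The sets $S_i=\{i,v\}$ therefore define a nearest-neighbor graph. Since $f(i)\ne f(v)$, the scheme $f$ is admissible on it, and Theorem~\ref{thm:main}(b) applies.
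\end{proof}

\end{document}
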